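# Listing the Optimal Partitions of Multiparametric Linear and Convex Quadratic Programs in Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear and convex quadratic programs with rational data whose right-hand side and linear cost depend affinely on $p$ parameters. The number $p$ is part of the input, and no nondegeneracy is assumed. We give a deterministic algorithm that lists every optimal partition exactly once, in incremental polynomial time, with working space polynomial in the input size alone. For linear programs with parameters only in the right-hand side, we list the $K$ partitions in polynomial space and time $O(pK^4Z)$, where $Z$ is the cost of one linear program of comparable dimensions. For $p\le3$ this time is $O(KZ)$, which contains the one-parameter bound of Adler and Monteiro. The main tool is a traversal of the faces of a projected polyhedron that keeps only logarithmically many faces in memory.

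**Key Words.** Multiparametric programming, Optimal partition, Degeneracy, Face enumeration, Polynomial space.

## 1. Introduction

This paper concerns the family of problems

$$(P_\lambda)\qquad \min\{(c+V\lambda)^Tx+\tfrac12x^THx \mid Ax=b+U\lambda,\ x\ge0\},\qquad \lambda\in\mathbf R^p,$$

where $A$ is $m\times n$, $H$ is symmetric positive semidefinite, $p\ge 1$, and the data are rational of total size $L$. The *optimal partition* of $(P_\lambda)$ records which variables, and which dual slacks, are positive in some optimal solution. Let $K$ be the number of optimal partitions that occur as $\lambda$ varies. It does not depend on any choice of bases or tie-breaking rule, and it can be exponential in $n$.

Adler and Monteiro [1] treated linear programming (LP) with one parameter in the right-hand side, that is, $H=0$, $V=0$ and $p=1$. They showed that the optimal partitions correspond to the $k$ breakpoints of the optimal value function and to the open intervals that these delimit. Their Theorem 4.2 finds all of them in time $O(kZ)$, where $Z$ is the cost of one LP problem. Their method needs to remember only the current partition, because it moves along a line. Quadratic objectives and simultaneous changes of $b$ and $c$ were treated later, for one parameter, in [2] and [11].

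For several parameters, the known guarantees are of three kinds.

- The algorithms of [12] and [23] are output-sensitive under nondegeneracy. Those of [6] and [13] are linear in a number of regions defined by bases, and [13] needs little memory. This number is not controlled by $K$: even for $p=1$, one optimality interval may be covered by exponentially many basis intervals [1].
- For fixed $p$, the linear pieces of an LP value function can be listed in output-polynomial time [4], with an exponent that grows with $p$. For variable $p$ this is impossible unless P = NP [23].
- For right-hand side LP problems, the partitions correspond to faces of a projected polyhedron. Gift wrapping [22] can be adapted to list them in time polynomial in $K$ and $L$, provided that all faces are stored. Without storage, as in [18], the recursion may meet a face once for each chain of faces above it. This is not polynomial in the number of faces: a $d$-cube has $3^d$ faces and $2^dd!$ maximal chains. The backtracking method of [10] needs the inequalities of the polyhedron itself, and a projection can have exponentially many.

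We prove that **for arbitrary $p$ and arbitrary degeneracy, the optimal partitions of $(P_\lambda)$ can be listed in space polynomial in $L$, with the $j$th one appearing within time polynomial in $j$ and $L$** (Theorem 5.1). To our knowledge, polynomial space and time polynomial in $K$ and $L$ have not been obtained together before, even for right-hand side LP problems. For that class, Theorem 5.2 gives the explicit bounds stated in the abstract.

There are two obstacles. First, the regions of constant partition need not meet face to face [21]. We use a change of parameters in the manner of Minty [16] to obtain a polyhedral complex, and we show that it has at most $K^2$ cells.

The second and main obstacle is to list the faces of a cell without storing them. We split the face lattice at its two middle ranks, traverse the resulting intervals recursively, and join these traversals into one cycle. The halving is in the spirit of Savitch [19], and joining cycles along a tree is a classical device [8]. Halving replaces the factorial loss above by a factor $4^d$, which a recent inequality of Bondarenko and Poliakova [5] absorbs.

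Section 2 collects background. Section 3 constructs the complex, and Section 4 gives the traversal of faces. Section 5 proves the two complexity theorems. Section 6 discusses their limits.

## 2. The Problem and Background Results

### 2.1. Conventions

The support of a vector $z$ is written $\operatorname{supp}z$. We write ri for relative interior and lin for linear span. Faces are nonempty unless stated otherwise. Space means working space; output is write-only.

LP problems and convex quadratic programs are solvable in polynomial time [20], [15], and we fix deterministic solvers for them. A nonempty convex set of nonnegative vectors has a member of largest support. For a set given by linear constraints, one LP problem finds such a member [9].

### 2.2. Faces and Their Labels

Consider a nonempty polyhedron given as

$$P=\{u\in\mathbf R^d\mid Gz=g+G'u\text{ for some }z\ge0\}.\tag{2.1}$$

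The *label* of $u\in P$ is the largest support of a vector $z\geq 0$ with $Gz=g+G'u$.

**Proposition 2.1.** *All points in the relative interior of a face $X$ have the same label $S$. The face $X$ is obtained from (2.1) by requiring $\operatorname{supp}z\subseteq S$. Hence faces are determined by their labels, and inclusion of faces is inclusion of labels.*

*Proof.* Let $u\in\operatorname{ri}X$ have label $S$, attained by $z$. Any $u'\in X$ occurs with positive weight in a convex combination of points of $X$ equal to $u$, so its label lies in $S$. In particular, the label is constant on $\operatorname{ri}X$. Conversely, let $(u',z')$ satisfy (2.1) with $\operatorname{supp}z'\subseteq S$. Then $(1+\varepsilon)(u,z)-\varepsilon(u',z')$ satisfies (2.1) for small $\varepsilon>0$, so $u'\in X$. □

Dropping the sign constraints from this description of $X$ gives its affine hull. Thus $\dim X$ can be computed from the label.

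The faces of a polyhedral cone form a graded lattice. An interval $I=[X,Y]$ of rank $r=\dim Y-\dim X\ge1$ is isomorphic to the face lattice, including the empty face, of an $(r-1)$-polytope [24]. In particular, an interval of rank 2 has exactly two middle elements. A *flag* of $I$ is a maximal chain, and $\operatorname{fl}(I)$ is the number of flags. An $(r-1)$-polytope has at least $r$ vertices, so $\operatorname{fl}(I)\ge r!$ by induction.

**Proposition 2.2** [5, Theorem 1 and Section 1]. *A $d$-polytope with $\nu$ nonempty faces has at most $d!\,\nu^4/(6\sqrt3)^d$ flags. If $d\le4$, it has at most $12\nu$ flags.*

### 2.3. Monotone Subspaces

Pair the indices $j$ and $n+j$ of $\mathbf R^{2n}$, and write $\bar j$ for the partner of an index $j$. We use the nondegenerate symmetric form

$$\langle\xi,\eta\rangle=\sum_{j=1}^{2n}\xi_j\eta_{\bar j}.$$

The symbol $\perp$ always refers to this form. A vector $\xi$ is *null* if $\langle\xi,\xi\rangle=0$. By the Cauchy–Schwarz inequality,

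$$\text{if the form is semidefinite on a subspace }\mathcal W,\text{ then the null vectors of }\mathcal W\text{ lie in }\mathcal W^\perp.\tag{2.2}$$

An index set $T$ is *complementary* if it is disjoint from the set $\bar T$ of its partners. A nonnegative vector is null exactly when its support is complementary. For complementary $T$, the cone

$$Q_T=\{\xi\mid \xi_j\ge0\text{ for }j\notin T;\ \xi_j=0\text{ for }j\in\bar T\}$$

is its own dual with respect to the form. Note that $Q_\emptyset=\mathbf R^{2n}_+$.

Call a subspace $\mathcal M$ *monotone* if the form is positive semidefinite on $\mathcal M$ and negative semidefinite on $\mathcal M^\perp$. The following facts are classical for linear complementarity problems [7].

**Proposition 2.3.** *Let $\mathcal M$ be monotone.*

(a) *If $e+\mathcal M$ meets $Q_T$, then the intersection contains a null vector. For rational data, one can be found in polynomial time.*

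(b) *If $\xi\ge0$ is null, then the nonnegative null vectors of $\xi+\mathcal M$ form the polyhedron*
$$\{\eta\ge0\mid \eta-\xi\in\mathcal M\cap\mathcal M^\perp;\ \langle\xi,\eta\rangle=0\}.$$

*Proof.* (a) Minimizing $\langle\xi,\xi\rangle$ over the intersection is a convex quadratic program bounded below by zero. At a minimizer $\xi$, the optimality conditions give $\zeta\in Q_T$ with $\langle\zeta,\xi\rangle=0$ and $\xi-\zeta\in\mathcal M^\perp$. Then
$$0\ge\langle\xi-\zeta,\xi-\zeta\rangle=\langle\xi,\xi\rangle+\langle\zeta,\zeta\rangle,$$
and both terms on the right are nonnegative.

(b) If $\eta\in\xi+\mathcal M$ is nonnegative and null, then $0\le\langle\eta-\xi,\eta-\xi\rangle=-2\langle\xi,\eta\rangle\le0$. Now apply (2.2). The converse follows by expanding $\langle\eta,\eta\rangle$ around $\xi$. □

### 2.4. Reformulation of the Problem

We may suppose that $A$ has full row rank. Otherwise we restrict $\lambda$ to the affine space on which $Ax=b+U\lambda$ is consistent, reparametrize, and delete redundant rows.

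The optimality conditions for $(P_\lambda)$ say that $\xi=(x,s)$ is nonnegative and null, where $Ax=b+U\lambda$ and $s=c+V\lambda+Hx-A^Ty$ for some $y$. These equations can be written as $\xi\in\xi(\lambda)+\mathcal M$, where $\xi(\cdot)$ is affine and

$$\mathcal M=\{(x,Hx-A^Ty)\mid Ax=0,\ y\in\mathbf R^m\}.$$

This space has dimension $n$, and replacing $H$ by $-H$ gives $\mathcal M^\perp$. Hence $\mathcal M$ is monotone.

Let $S(\lambda)$ be the union of the supports of the nonnegative null vectors in $\xi(\lambda)+\mathcal M$, when such vectors exist. The optimal partition consists of $B=\{j\le n\mid j\in S(\lambda)\}$, $N=\{j\le n\mid n+j\in S(\lambda)\}$, and the remaining indices, of which there are none if $H=0$. We identify it with $S(\lambda)$. Let $\mathcal O$ be the family of these sets, so that $K=|\mathcal O|$.

The union of the spaces $\xi(\lambda)+\mathcal M$ is an affine space. Let $\mathcal D\supseteq\mathcal M$ be its direction space, $\Omega$ its set of nonnegative vectors, and $\Gamma$ the set of null vectors of $\Omega$. For complementary $S$, put

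$$\Omega_S=\{\xi\in\Omega\mid\operatorname{supp}\xi\subseteq S\}\subseteq\Gamma.$$

By Proposition 2.3(a), $K=0$ exactly when $\Omega=\emptyset$, and one LP problem detects this. From now on we assume $\Omega\neq\emptyset$ and fix $\xi^*\in\Omega$ of polynomial size.

### 2.5. Exploration Sequences

Suppose that the edges at each vertex $v$ of a graph are numbered $0,\dots,\deg v-1$. A sequence of integers $a_1,a_2,\dots$ defines a walk: having entered $v$ by edge $e$, it leaves at step $i$ by edge $(e+a_i)\bmod\deg v$. At the start we take $e=0$. This notion is due to Koucký [14].

**Proposition 2.4** (Reingold [17]). *Given $q$, one can generate, in space $O(\log q)$ and time polynomial in $q$, a sequence whose walk visits all vertices of every connected graph with at most $q$ vertices, for every numbering and every start.*

## 3. Characterization of the Optimal Partitions

Symmetric Gaussian elimination gives, in polynomial time, a rational decomposition

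$$\mathcal D=\mathcal D_+\oplus\mathcal D_0\oplus\mathcal D_-$$

into mutually orthogonal spaces. The form is positive definite on $\mathcal D_+$ and negative definite on $\mathcal D_-$, and $\mathcal D_0=\mathcal D\cap\mathcal D^\perp$. Put $\mathcal M'=\mathcal D_+\oplus\mathcal D_0$, and let $\pi(\xi)$ be the component of $\xi-\xi^*$ in $\mathcal D_-$. We use $\pi(\xi)$ as a new parameter in place of $\lambda$.

For $\xi\in\Gamma$ and a subspace $\mathcal W\subseteq\mathcal D$, let $S_{\mathcal W}(\xi)$ be the union of the supports in $\Gamma\cap(\xi+\mathcal W)$. Thus $\mathcal O=\{S_{\mathcal M}(\xi)\mid\xi\in\Gamma\}$. Define

$$\mathcal O'=\{S_{\mathcal M'}(\xi)\mid\xi\in\Gamma\},\qquad P_T=\pi(\Omega_T)\quad(T\in\mathcal O').$$

We call the polyhedra $P_T$ *cells*. Each has an explicit representation (2.1), with $z=\xi_T$.

**Theorem 3.1.**

(a) *The cells form a polyhedral complex that covers $\mathcal D_-$. The faces of $P_S$ are the cells $P_T$ with $T\subseteq S$, and the label of $P_T$ is $T$.*

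(b) *We have $\mathcal O\subseteq\mathcal O'$. The labels of the full-dimensional cells are the inclusion-maximal members of $\mathcal O$.*

(c) *Every cell is the intersection of two full-dimensional cells, possibly equal. Hence $|\mathcal O'|\le K^2$.*

We need four lemmas. The first three give (a) and (b). The fourth gives (c) and also supplies the pivot step of Section 5.

**Lemma 3.1.** *If $\mathcal W\subseteq\mathcal D$ is monotone, then $S_{\mathcal W}(\xi)$ is the support of a vector in $\Gamma\cap(\xi+\mathcal W)$, and it depends only on $\operatorname{supp}\xi$.*

*Proof.* The first claim follows from Proposition 2.3(b). Let $\eta$ be such a vector, and let $\xi'\in\Gamma$ have the same support as $\xi$. For small $\varepsilon>0$, the vector $\xi'+\varepsilon(\eta-\xi)$ is nonnegative and has the same support as $\eta$. So it lies in $\Gamma\cap(\xi'+\mathcal W)$, and $S_{\mathcal W}(\xi)\subseteq S_{\mathcal W}(\xi')$. Equality follows by symmetry. □

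For $T=\operatorname{supp}\xi$ with $\xi\in\Gamma$, we may therefore write $\operatorname{cl}T=S_{\mathcal M}(\xi)$. This set belongs to $\mathcal O$ and contains $T$, and it equals $T$ if $T\in\mathcal O$. By Proposition 2.3(b), it can be computed from $T$ in polynomial time.

**Lemma 3.2.** *The space $\mathcal M'$ is monotone, $\mathcal D_0\subseteq\mathcal M$, and $\pi(\Gamma)=\mathcal D_-$.*

*Proof.* Comparing dimensions gives the orthogonal sum $\mathcal M'^\perp=\mathcal D^\perp\oplus\mathcal D_-$. The form is negative semidefinite on $\mathcal D^\perp\subseteq\mathcal M^\perp$, so $\mathcal M'$ is monotone. The vectors of $\mathcal D_0$ are null vectors of $\mathcal M^\perp$, so they lie in $\mathcal M$ by (2.2).

Let $\mu\in\mathcal D_-$. By Proposition 2.3(a), it suffices to find a nonnegative vector in $\xi^*+\mu+\mathcal M'$. If there is none, Farkas' lemma gives $\eta\ge0$ in $\mathcal M'^\perp$ with $\langle\eta,\xi^*+\mu\rangle<0$. Since $\langle\eta,\eta\rangle\ge0$, the component of $\eta$ in $\mathcal D_-$ vanishes. Then $\langle\eta,\xi^*+\mu\rangle=\langle\eta,\xi^*\rangle\ge0$, a contradiction. □

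**Lemma 3.3.** *If $S\in\mathcal O'$, $\eta\in\Gamma$ and $\pi(\eta)\in P_S$, then $\eta\in\Omega_S$.*

*Proof.* Take $\xi\in\Omega_S$ with $\pi(\xi)=\pi(\eta)$, and put $\delta=\eta-\xi$. Proposition 2.3(b) gives $\delta\in\mathcal D_0$ and $\langle\xi,\delta\rangle=0$. Let $\xi^0\in\Gamma$ have support $S$. Since $\xi^0-\xi\in\mathcal D$, we also have $\langle\xi^0,\delta\rangle=0$. Thus $\xi^0+\varepsilon\delta$ is null. It is nonnegative for small $\varepsilon>0$, because $\delta$ agrees with $\eta$ outside $S$. As $S_{\mathcal M'}(\xi^0)=S$, it follows that $\eta$ vanishes outside $S$. □

**Lemma 3.4.** *Given $T\in\mathcal O'$ and a complementary set $S\supseteq T$, one can compute in polynomial time a vector $\xi\in\Gamma$ with $\operatorname{supp}\xi\supseteq T$ such that*

$$\Omega_S\cap\Omega_{S'}=\Omega_T\quad\text{for every complementary }S'\supseteq\operatorname{supp}\xi.\tag{3.1}$$

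*Proof.* Compute $\xi^0\in\Gamma$ with support $T$. Let $J$ be the set of indices outside $T\cup\bar T$.

We claim that some $e\in\mathcal D\cap Q_T$ is positive on $J$. Otherwise some coordinate $j\in J$ vanishes throughout $\mathcal D\cap Q_T$. The dual of this cone is $\mathcal D^\perp+Q_T$, and it then contains the negative of the $\bar j$th unit vector. So there is $\eta\in\mathcal D^\perp\cap Q_T$ with $\eta_{\bar j}>0$. The number $\langle\eta,\eta\rangle$ is both nonpositive and nonnegative, so $\eta\in\mathcal D_0$ by (2.2). Also $\langle\xi^0,\eta\rangle=0$. Hence $\xi^0+\varepsilon\eta\in\Gamma\cap(\xi^0+\mathcal M')$ for small $\varepsilon>0$, contrary to $S_{\mathcal M'}(\xi^0)=T$. This proves the claim, and an LP problem finds $e$.

Let $\mathcal Z$ consist of the vectors of $\mathcal D$ supported in $S$. Then $\mathcal Z\subseteq\mathcal Z^\perp$. Put

$$\mathcal W=\mathcal Z+(\mathcal M\cap\mathcal Z^\perp)\subseteq\mathcal D\cap\mathcal Z^\perp.$$

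We have $\mathcal W^\perp=\mathcal Z^\perp\cap(\mathcal M^\perp+\mathcal Z)=\mathcal Z+(\mathcal M^\perp\cap\mathcal Z^\perp)$, so $\mathcal W$ is monotone. By Proposition 2.3(a), we can compute a null vector $\delta\in(e+\mathcal W)\cap Q_T$. Let $\xi=\xi^0+\varepsilon\delta$, with $\varepsilon>0$ so small that $\xi$ is positive on $T$. Then $\xi\in\Gamma$ and $\operatorname{supp}\xi=T\cup\operatorname{supp}\delta$.

Let $S'$ be as in (3.1), let $\zeta\in\Omega_S\cap\Omega_{S'}$, and put $\rho=\zeta-\xi^0\in\mathcal Z$. Both $\delta$ and $\rho$ are supported in $S'$, and $\delta-e\in\mathcal Z^\perp$. Both $e$ and $\rho$ vanish on $\bar T$. Therefore

$$0=\langle\delta,\rho\rangle=\langle e,\rho\rangle=\sum_{j\in J}e_{\bar j}\zeta_j .$$

So $\zeta$ vanishes on $J$, and $\zeta\in\Omega_T$. The opposite inclusion is clear. □

*Proof of Theorem 3.1.* (a) For $\mu\in\mathcal D_-$, let $T(\mu)\in\mathcal O'$ be the largest support in $\Gamma\cap\pi^{-1}(\mu)$. It exists by Lemmas 3.1 and 3.2. By Lemma 3.3, $T(\mu)$ is the label of $\mu$ in every cell containing $\mu$. Proposition 2.1 now describes the faces of each cell as claimed, and shows that $\operatorname{ri}P_T=\{\mu\mid T(\mu)=T\}$. The relative interiors of the cells thus partition $\mathcal D_-$. The intersection of two cells is convex and is a union of common faces, so it is empty or a common face.

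(b) Let $\xi\in\Gamma$ have support $S\in\mathcal O$. By Proposition 2.3(b) and Lemma 3.2,
$$\Gamma\cap(\xi+\mathcal M')\subseteq\xi+\mathcal D_0\subseteq\xi+\mathcal M.$$
So $S_{\mathcal M'}(\xi)=S$, and $\mathcal O\subseteq\mathcal O'$. Every $T\in\mathcal O'$ lies in $\operatorname{cl}T\in\mathcal O$, so the two families have the same maximal members. In a finite complex covering a vector space, the maximal cells are the full-dimensional ones.

(c) Given $T\in\mathcal O'$, choose a maximal $S\in\mathcal O$ containing it. Take $\xi$ from Lemma 3.4, and choose a maximal $S'\in\mathcal O$ containing $\operatorname{supp}\xi$. Lemma 3.3 and (3.1) give $P_S\cap P_{S'}=P_T$. □

Each facet of a full-dimensional cell lies in exactly one other full-dimensional cell. Let $\mathcal G$ be the resulting adjacency graph on the full-dimensional cells. It is connected, since a generic segment avoids all cells of codimension at least two.

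**Corollary 3.1.** *The following can be computed in polynomial time.*

(a) *An injective map $T\mapsto(S_1(T),S_2(T))$ from $\mathcal O'$ to $\mathcal O\times\mathcal O$, with $S_1(T)=T$ for $T\in\mathcal O$.*

(b) *The neighbor in $\mathcal G$ of a full-dimensional cell $P_S$ across a given facet $P_T$.*

*Proof.* For (a), put $S_1=\operatorname{cl}T$, apply Lemma 3.4 to $T$ and $S_1$, and put $S_2=\operatorname{cl}(\operatorname{supp}\xi)$. Then $T$ is the largest support in $\Omega_{S_1}\cap\Omega_{S_2}$.

For (b), apply the lemma to $T$ and $S$. Since $\Omega_S\ne\Omega_T$, (3.1) shows that $\operatorname{supp}\xi\not\subseteq S$. The cell with label $\operatorname{cl}(\operatorname{supp}\xi)$ therefore contains $P_T$ properly and differs from $P_S$. □

## 4. An Algorithm for the Faces of a Projected Polyhedron

Let $P$ be given by (2.1), with rational data and $d\ge1$. In this section $L$ is the size of that representation, and faces are stored as labels. A *call* is one LP problem or one Gaussian elimination whose dimensions are linear in the total number of rows and columns of (2.1), and whose size is polynomial in $L$.

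We work with the cone

$$\hat P=\{(u,\tau)\mid Gz=\tau g+G'u,\ z_0=\tau\text{ for some }z\ge0,\ z_0\ge0\}.$$

It has the form $\{v\mid\hat Gz=\hat G'v\text{ for some }z\ge0\}$. Its faces not contained in $\{\tau=0\}$ correspond to the faces of $P$. One call each gives the labels of its smallest and largest faces.

### 4.1. An Order on Flags

Let $X$ be a face of $\hat P$ with label $S$. Apply strict complementarity [20, Section 7.9] to $\min\{0\mid\hat Gz=\hat G'v,\ z\ge0\}$ with $v\in\operatorname{ri}X$. It shows that some $y$ satisfies $(\hat G^Ty)_j=0$ for $j\in S$ and $(\hat G^Ty)_j\ge1$ for $j\notin S$. One call finds such a $y$ from $S$. The linear function $h_X(v)=y^T\hat G'v$ is zero on $X$ and positive on $\hat P\setminus X$.

Let $f$ be a linear map with kernel $\operatorname{lin}X$ and with $O(d)$ coordinates. If $X'$ covers $X$ in the face lattice, define its *key* as $f(v)/h_X(v)$, for any $v\in X'\setminus X$. For a face $W\supsetneq X$, the set

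$$\{f(v)\mid v\in W,\ h_X(v)=1\}\tag{4.1}$$

is a polytope. Its vertices are the keys of the covers of $X$ in $W$, and distinct covers have distinct keys. We compare keys in the lexicographic order $\prec$.

The least cover of $X$ in $W$ is found with $O(d)$ calls. We minimize the coordinates of $f$ in turn over (4.1), and then find the largest support of $z$ on the optimal set. The greatest cover is found in the same way.

Now fix an interval $I=[X_0,Y]$ of rank $r$. Let $f_0$ be the Euclidean projection with kernel $\operatorname{lin}X_0$. Along a flag $X_0\subset\dots\subset X_r=Y$, let $\kappa_i$ be the key of $X_{i+1}$ with respect to $f_i$, and set

$$f_{i+1}(v)=f_i(v)-h_{X_i}(v)\,\kappa_i.\tag{4.2}$$

Choose $v_i\in X_{i+1}$ with $h_{X_i}(v_i)=1$. Then $f_{i+1}(v)=f_i(v-h_{X_i}(v)v_i)$, so the kernel of $f_{i+1}$ is $\operatorname{lin}X_{i+1}$. Both $h_{X_i}$ and $v_i$ can be obtained from labels alone. Each $f_i$ is thus a product of at most $d+2$ matrices of polynomial size, and so has polynomial size.

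Two flags of $I$ are compared by their keys at the first position where they differ. This is a total order, of the kind used in lexicographic shellings [3]. For $X\in I$, let $\Phi(X)$ be the least flag through $X$. It is computed with $O(rd)$ calls, by taking least covers first in $X$ and then in $Y$.

**Lemma 4.1.** *Every flag of $I$ other than the least one can be made smaller by changing exactly one face.*

*Proof.* Take the largest $i$ for which $X_{i+1}$ is not the least cover of $X_i$ in $Y$. Then $i+2\le r$, and $X_{i+2}$ is the least cover of $X_{i+1}$ in $Y$. Some $v\in Y$ has $h_{X_i}(v)=1$ and $f_i(v)\prec\kappa_i$, so $f_{i+1}(v)\prec0$. It follows that $\kappa_{i+1}\prec0$, and hence $f_{i+1}\prec0$ on $X_{i+2}\setminus X_{i+1}$.

Let $X'$ be the other face between $X_i$ and $X_{i+2}$. Take $v'\in X'$ with $h_{X_i}(v')=1$. Then $v'\notin X_{i+1}$, so (4.2) gives $f_i(v')\prec\kappa_i$. Replacing $X_{i+1}$ by $X'$ yields a smaller flag. □

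Suppose $r\ge3$ and put $\ell=\lfloor(r-1)/2\rfloor$. The faces of rank $\ell$ or $\ell+1$ in $I$ are its *nodes*. Every flag contains two nodes. For a node $W$, let $W^+$ be the other node on $\Phi(W)$.

**Lemma 4.2.** *The pairs $\{W,W^+\}$ are the edges of a spanning tree on the nodes.*

*Proof.* The two nodes on the least flag give the same pair. Let $W$ be any other node. Lemma 4.1 changes one face of $\Phi(W)$ and gives a smaller flag. The changed face must be $W$, by the minimality of $\Phi(W)$. So the smaller flag contains $W^+$, and $\Phi(W^+)$ precedes $\Phi(W)$. Iterating $W\mapsto W^+$ therefore leads to the least flag. The graph is connected and has fewer edges than nodes. □

### 4.2. A Cyclic Tour

For each interval $I=[X_0,Y]$ we define a set $\Sigma(I)$ of *states*. Each state *displays* a face of $I$. Each $X\in I$ has a distinguished state $\operatorname{home}_I(X)$ that displays it. We also define a permutation $\operatorname{next}_I$ of the states.

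If the rank $r$ is at most 2, the states are the at most four faces of $I$. Each displays itself and is its own home, and $\operatorname{next}_I$ runs through them cyclically in the order of their labels.

Let $r\ge3$. For a node $W$, put

$$I_W=\begin{cases}[W,Y]&\text{if }W\text{ has rank }\ell,\\ [X_0,W]&\text{if }W\text{ has rank }\ell+1.\end{cases}$$

The rank of $I_W$ is at least 2, less than $r$, and at most $r/2+1$. The definitions are now recursive.

1. The states are the pairs $(W,s)$, where $W$ is a node and $s\in\Sigma(I_W)$. The pair displays the face that $s$ displays.
2. We put $\operatorname{home}_I(X)=(W,\operatorname{home}_{I_W}(X))$. Here $W$ is the member of $\Phi(X)$ of rank $\ell+1$ if $X$ has rank at most $\ell$, and the member of rank $\ell$ otherwise.
3. For each tree edge $\{W,W'\}$, the states $(W,\operatorname{home}_{I_W}(W'))$ and $(W',\operatorname{home}_{I_{W'}}(W))$ are *twins*.
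4. To apply $\operatorname{next}_I$, first replace the state by its twin if it has one. Then replace the resulting state $(W,s)$ by $(W,\operatorname{next}_{I_W}(s))$.

A state has at most one twin, because its node and its displayed face determine the edge.

**Lemma 4.3.** *The permutation $\operatorname{next}_I$ is a single cycle. For $r\ge2$, a state consists of $O(\log r)$ labels, and both $\operatorname{home}_I$ and $\operatorname{next}_I$ can be evaluated with $O(dr\log^2r)$ calls.*

*Proof.* Without the exchange of twins there is, by induction, one cycle for each node. Composing a permutation with a transposition of elements from different cycles merges those cycles. By Lemma 4.2, the exchanges merge all cycles into one.

The recursion has depth $O(\log r)$. A home requires one least flag per level. Testing for a twin and computing it require two least flags and two homes, after which $\operatorname{next}_I$ makes one recursive evaluation. In rank 2, the middle faces are the least and greatest covers. □

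**Lemma 4.4.** *There is an absolute integer constant $\gamma\ge1$ such that every interval $I$ of rank $r$ satisfies*

$$|\Sigma(I)|\le\gamma\,4^r\,\frac{\operatorname{fl}(I)}{r!}\le8\gamma\,2^{-r}|I|^4.\tag{4.3}$$

*Proof.* The cases $r\le1$ are immediate. Put $\psi(I)=\operatorname{fl}(I)/r!$. For $r\ge 3$ and $W$ of rank $\ell+1$, each flag of $I_W$ extends to at least $(r-\ell-1)!$ flags of $I$. For $W$ of rank $\ell$, each extends to at least $\ell!$ flags. Hence

$$\sum_{\operatorname{rank}W=\ell+1}\psi(I_W)\le\binom r{\ell+1}\psi(I),\qquad \sum_{\operatorname{rank}W=\ell}\psi(I_W)\le\binom r\ell\psi(I).$$

By induction, $|\Sigma(I)|\le a_r\psi(I)$, where

$$a_2=4,\qquad a_r=\binom r{\ell+1}a_{\ell+1}+\binom r\ell a_{r-\ell}.$$

Choose $\gamma$ so that $a_r\le\gamma4^r$ for $r<64$. Each binomial coefficient above is at most $2^r/\sqrt r$. So for $r\ge64$, induction gives

$$a_r\le2\cdot\frac{2^r}{\sqrt r}\cdot\gamma4^{r/2+1}=\frac{8}{\sqrt r}\,\gamma4^r\le\gamma4^r.$$

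This proves the first inequality. The second follows from Proposition 2.2, which gives $\psi(I)\le|I|^4/8^{r-1}$ because $6\sqrt3>8$. □

### 4.3. Complexity

We use the following device several times. Suppose that a deterministic procedure writes a sequence of labels. By rerunning it with a few counters, we can count the distinct labels, find a most frequent one, find the $i$th distinct one in sorted order, or test whether an entry occurred earlier. The time is polynomial in that of the procedure, and the sequence is never stored. We call this *replay*.

**Theorem 4.1.** *Let $P$ have $\nu$ faces.*

(a) *Their labels can be listed, once each, with $O(d\nu^4)$ calls and in space polynomial in $L$. If $d\le4$, then $O(\nu)$ calls suffice.*

(b) *Given an integer $t\geq 1$, one can write a sequence of face labels with at least $\min\{t,\nu\}$ distinct entries, in time polynomial in $t$ and $L$ and space polynomial in $\log t$ and $L$.*

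*Proof.* Let $I$ be the whole face lattice of $\hat P$. For a face $X\subseteq\{\tau=0\}$, we can compute a cover $X'$ outside $\{\tau=0\}$, by using $-\tau$ as the first coordinate of $f$ in (4.1). Then $X=X'\cap\{\tau=0\}$. Sending each such $X$ to $X'$, and fixing the other faces, gives a polynomial-time map from $I$ onto the faces of $P$ that is at most two-to-one. In particular, $|I|\le2\nu$.

(a) Start at $\operatorname{home}_I(\hat P)$ and apply $\operatorname{next}_I$ until this state recurs. Print the displayed face $X$ whenever the current state is $\operatorname{home}_I(X)$ and $X\not\subseteq\{\tau=0\}$. By Lemma 4.3, every face of $P$ is printed once. The factor $2^{-r}$ in (4.3) absorbs $r\log^2r$, so there are $O(d\nu^4)$ calls. If $d\le4$, then $r\le5$. The first inequality of (4.3) and the last statement of Proposition 2.2 then give $O(\nu)$ calls.

(b) By the two-to-one map, it suffices to write at least $\min\{q,|I|\}$ distinct faces of $I$, where $q=2t$. Put $M=8\gamma q^4$. By (4.3), an interval with more than $M$ states has more than $q$ faces.

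Follow the tour of $I$ for at most $qM$ steps, writing the displayed faces. If the tour closes, all faces of $I$ have been written and we stop. Otherwise we have seen more than $qM$ distinct states $(W,s)$, and we also write their nodes $W$. If at least $q$ of these nodes are distinct, we stop. If not, some node $W$ occurs in more than $M$ states, so $|I_W|>q$. We find it by replay and repeat the procedure with $I_W$ in place of $I$.

The rank falls at each repetition, and in rank at most 2 the tour closes. Every interval after the first has more than $q$ faces, so the required number of faces is written. □

## 5. An Algorithm for the Multiparametric Problem

By *solving* $(P_\lambda)$, $\lambda\in\mathbf R^p$, we mean listing each $S\in\mathcal O$ once, together with a parameter $\lambda$ for which $S(\lambda)=S$ and an optimal pair $(x,s)$ for it with support $S$. By Lemma 3.1, the set of all parameters with partition $S$ is

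$$\{\lambda\mid \text{some }\xi\in\xi(\lambda)+\mathcal M\text{ is positive on }S\text{ and zero elsewhere}\}.$$

Thus $S$ describes its own region, and one LP problem supplies $\lambda$ and $(x,s)$. It remains to list $\mathcal O$.

If $\mathcal D_-=\{0\}$, there is one cell, and Proposition 2.3 finds its label. Otherwise identify $\mathcal D_-$ with $\mathbf R^d$. Every cell of lower dimension lies in a hyperplane whose integer coefficients have size bounded by a fixed polynomial in $L$. Take an integer $\omega$ of polynomial size that exceeds the resulting bound on their absolute values by at least 2. By Cauchy's bound on roots, $(\omega,\omega^2,\dots,\omega^d)$ lies on none of these hyperplanes. Proposition 2.3, applied to $\mathcal M'$, gives the label of the full-dimensional cell containing this point. This is our starting vertex of $\mathcal G$.

**Stage $t$.** Walk in $\mathcal G$ from the starting vertex, using the sequence of Proposition 2.4 for $q=t+t^3$. At each visited cell $P_S$, do the following.

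1. Apply Theorem 4.1(b) to $P_S$, with $t^2$ in place of $t$. For each label $T$ obtained, write $S_1(T)$ and $S_2(T)$ from Corollary 3.1(a).
2. If at least $t^2$ distinct labels $T$ were obtained, end the stage.
3. Otherwise all faces of $P_S$ were obtained. If $P_S$ has no facet, or the exploration sequence is exhausted, end the stage.
4. Number the edges of $\mathcal G$ at $P_S$ by the order of the facet labels. By replay, find the number of the facet of entry and the label of the facet of exit. Cross the latter by Corollary 3.1(b).

**Lemma 5.1.** *Stage $t$ writes only members of $\mathcal O$, and at least $\min\{t,K\}$ distinct ones. It takes time polynomial in $t$ and $L$, and space polynomial in $\log t$ and $L$.*

*Proof.* Between steps we retain one cell label, one facet label, and the state of the sequence generator. All numerical data are recomputed from labels. The resource bounds therefore follow from Proposition 2.4, Corollary 3.1 and Theorem 4.1(b).

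If the stage ends in step 2, then at least $t^2$ distinct pairs $(S_1,S_2)$ have been written. They involve at least $t$ distinct sets.

Otherwise let $\mathcal V$ be the set of visited cells. The label of each belongs to $\mathcal O$ and has been written, so we may assume $|\mathcal V|<t$. Each visited cell has fewer than $t^2$ facets. The cells of $\mathcal V$, their incident edges and their neighbors therefore form a connected graph $\mathcal G'$ with at most $t+t^3$ vertices. Keep the edge numbers at $\mathcal V$, and number the edges at the other vertices arbitrarily. The exploration sequence defines the same walk in $\mathcal G'$ as in $\mathcal G$, and this walk visits all of $\mathcal G'$.

So $\mathcal V$ contains all its neighbors. Since $\mathcal G$ is connected, $\mathcal V$ contains every full-dimensional cell. Step 1 has then met every $T\in\mathcal O'$, and has written $S_1(T)=T$ for every $T\in\mathcal O$. □

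**Theorem 5.1.** *Let $(P_\lambda)$, $\lambda\in\mathbf R^p$, have rational data of size $L$, with $H$ symmetric positive semidefinite. There is a deterministic algorithm that solves the problem in space polynomial in $L$. It prints the $j$th optimal partition within time polynomial in $j$ and $L$, and halts within time polynomial in $K$ and $L$. The polynomials do not depend on $p$.*

*Proof.* Run the stages $t=1,2,4,\dots$. Stop after the first stage that writes fewer than $t$ distinct sets, which replay detects. By Lemma 5.1, this is the first stage with $t>K$, and it writes all of $\mathcal O$. Print an entry of the concatenated sequence only if replay shows that it has not occurred before.

The $j$th distinct entry appears in a stage with $t<2j$, which gives the time bounds. Since $t\le2K\le2\cdot3^n$ throughout, the space is polynomial in $L$. □

For right-hand side LP problems, a single tour suffices. Let $Z$ bound the time of one call, that is, of an LP problem or Gaussian elimination with $O(m+n+p)$ rows and columns on the polynomial-size data of Section 4.

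**Theorem 5.2.** *If in addition $H=0$ and $V=0$, and $K\ge1$, then the problem can be solved in space polynomial in $L$ and time $O(pK^4Z)$. If $p\le3$, the time is $O(KZ)$.*

*Proof.* Let $\varphi$ be the optimal value function. As $K\geq 1$, the dual constraints are feasible, so $\varphi$ is finite wherever $(P_\lambda)$ is feasible. Its epigraph is

$$P=\{(\lambda,\theta)\mid Ax=b+U\lambda,\ c^Tx+\sigma=\theta\text{ for some }x\ge0,\ \sigma\ge0\},$$

which has the form (2.1) with $d=p+1$. A point has a label omitting $\sigma$ exactly when $\theta=\varphi(\lambda)$, and its label is then the set $B$ of the optimal partition at $\lambda$. By Proposition 2.1, the faces whose labels omit $\sigma$ correspond bijectively to the optimal partitions.

Every other face contains a vertical ray, and is the part of $P$ above a face of the domain of $\varphi$. The region of one partition is the projection of the relative interior of a face. It is therefore convex and relatively open, and lies in the relative interior of a single face of the domain. So the domain has at most $K$ faces, and $P$ has at most $2K$. Apply Theorem 4.1(a), and print the labels that omit $\sigma$. □

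For $p=1$ and $k$ breakpoints we have $K\le2k+1$, so Theorem 5.2 contains the $O(kZ)$ bound of [1].

## 6. Remarks

(1) The proof of Theorem 5.1 uses only that $\mathcal M$ is monotone and that $\xi(\lambda)$ is affine. It therefore also covers rational linear complementarity problems $w=Mz+q+Q\lambda$ with $M$ positive semidefinite, not necessarily symmetric. There $\mathcal M=\{(z,Mz)\}$ and $\mathcal M^\perp=\{(z,-M^Tz)\}$.

(2) The number $K$ counts regions of all dimensions. For variable $p$, it cannot be replaced by the number of linear pieces of $\varphi$ unless P = NP. Indeed, for a right-hand side LP problem with $b=0$ and a bounded dual feasible set, these pieces correspond to the vertices of $\{U^Ty\mid A^Ty\le c\}$. Deciding whether a list of such vertices is complete is coNP-complete [23].

(3) We do not prove polynomial delay, or a bound linear in $K$ for general $p$. Bárány has asked whether a $d$-polytope has at most $c_d$ flags per face; see [5]. By (4.3), a positive answer would make the algorithm of Theorem 5.2 run in time $O(KZ)$ for every fixed $p$.

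(4) The polynomial in Theorem 5.1 has high degree, because of replay and the exploration sequences. The theorem is a complexity result, and we make no claim of practical efficiency.
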